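\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\M}{\boldsymbol{M}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\uMv}{\mathsf{u^TMv}}
\newcommand{\Meet}{\textup{\textsc{Meet}}}

\begin{document}

\title{Field Size Versus Characteristic in Vector-Matrix-Vector Queries}
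\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rashtchian, Woodruff, and Zhu found that some properties of a binary $n\times n$ matrix $\M$ are far cheaper to decide with queries $\bu^{\T}\M\bv$ over $\R$ than over $\F_2$. We ask whether the size of the field or its characteristic is responsible. We answer this for their three statistics problems over $\F_2$, by determining the complexity over every field of size $q=p^k\le \mathrm{poly}(n)$. Recognizing a permutation matrix takes $\Theta(1+n/(kp^2))$ queries, and column-wise majority takes $\widetilde\Theta(n+n^2/p^2)$ queries. Both have a threshold at characteristic $\sqrt n$. Detecting two identical columns takes $\Theta(n\log n/\log q)$ queries in every characteristic. The last bound comes from a new result in communication complexity: deciding whether two partitions of an $n$-element set have trivial meet requires $\Omega(n\log n)$ bits, even with randomness and unlimited interaction.
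\end{abstract}

\section{Introduction}

Linear measurements are a basic tool in sketching, streaming, and distributed computing. When the data is binary, the designer of an algorithm may choose the field in which to measure. Small fields give short answers and cheap arithmetic, but the reduction modulo the characteristic may erase the very counts that the algorithm needs.

This tension is visible in the vector-matrix-vector model, or $\uMv$ model, of Rashtchian, Woodruff, and Zhu~\cite{RWZ}. An algorithm in this model learns about an unknown matrix $\M$ by choosing vectors $\bu,\bv$ over a field and receiving $\bu^{\T}\M\bv$. They showed that permutation matrices can be recognized among binary matrices with $O(1)$ queries over $\R$, while $\Omega(n)$ queries are needed over $\F_2$. For detecting identical columns, they used $O(n)$ queries over $\R$ and $O(n\log n)$ over $\F_2$, and proved a lower bound of $\Omega(n)$ over $\F_2$.

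The two fields differ in two ways. An answer over $\F_2$ carries only one bit, and sums over $\F_2$ wrap around. Other finite fields let us vary these features separately, which suggests the following question.
\begin{quote}
\emph{Is it the size or the characteristic of the field that makes a query powerful, and how large must it be before the field is as good as $\R$?}
\end{quote}
The answer depends on the problem. Consider a prime field and a field of characteristic two, each with about $\sqrt n$ elements. We show that identical columns cost $\Theta(n)$ queries over both. Permutation matrices cost $\Theta(1)$ queries over the first and $\Theta(n/\log n)$ over the second.

\subsection{Related work}

\begin{itemize}
\item {\bf Matrix Queries.} Later work on the $\uMv$ model treats planted problems~\cite{RWYZ} and positive semidefiniteness~\cite{NSW}. The choice of field also matters for matrix-vector queries~\cite{SWYZ}. To our knowledge, the bounds of~\cite{RWZ} were the best known for the problems studied here.

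\item {\bf Modular Linear Queries.} Chakrabarti and Stoeckl~\cite{CS} give lower bounds, in terms of the modulus, for deterministic algorithms that extract an element from a set. Our bounds allow randomness.

\item {\bf Partitions and Collisions.} Hajnal, Maass, and Tur\'an~\cite{HMT} and Lov\'asz and Saks~\cite{LS} studied communication problems on the partition lattice. Their rank method gives a deterministic $\Omega(n\log n)$ bound for the meet problem. The best randomized bound we know of is the $\Omega(n)$ that follows from \textsc{Disjointness}. The meet problem is the same as element distinctness when each player holds half of every number. Promise and search versions of this setting, whose two-party complexity is polynomially smaller, appear in~\cite{IR,GJ}.

\item {\bf Tools.} Our chain of shifts in Lemma~\ref{lem:shift} follows the cut-and-paste argument for $\ell_\infty$ estimation of Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS}. Lemma~\ref{lem:bias} is a Hilbert function argument in the style of Smolensky~\cite{Smo}, and a related level-one Fourier bound over $\F_2$ appears in~\cite{CHLT}. We use the pinning method of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}, which was recently applied to a distributed lower bound~\cite{Tri}. Our permutation test combines random sign sketches~\cite{AMS} with retesting as in noisy search~\cite{FRPU}.
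\end{itemize}

\subsection{Our Results}

Table~\ref{tab} lists our bounds. The algorithms use $\uMv$ queries. The lower bounds hold even for adaptive queries to arbitrary linear functions of the entries.

\begin{table}[ht]
\centering
\caption{Randomized query complexity for binary $n\times n$ matrices, where $q=p^k\le\mathrm{poly}(n)$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Problem & Known~\cite{RWZ} & This paper & \\
\midrule
Permutation matrix & $\Omega(n)$ over $\F_2$, $O(1)$ over $\R$ & $\Theta(1+n/(kp^2))$ over $\F_q$ & Thm.~\ref{thm:perm}\\
Column-wise majority & $\Theta(n^2)$ over $\F_2$ & $\widetilde\Theta(n+n^2/p^2)$ over $\F_q$ & Thm.~\ref{thm:maj}\\
Identical columns & $\Omega(n)$, $O(n\log n)$ over $\F_2$ & $\Theta(n\log n/\log q)$ over $\F_q$ & Thm.~\ref{thm:ident}\\
 & $O(n)$ over $\R$ & $\Theta(n)$ over $\R$ & Thm.~\ref{thm:ident}\\
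\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf The Characteristic.}
Add to the identity matrix the changes made by $p$ transpositions that share an index. Modulo $p$, the result is a binary matrix that is not a permutation matrix. We show that $d$ queries over $\F_p$ notice one hidden transposition with advantage $O(dp/n)$, and the sum of $p$ of them only when $dp^2=\Omega(n)$. Counting the bits in the answers would lose a factor of $\log p$, so we count polynomial degree instead.

\medskip\noindent{\bf The Field Size.}
For identical columns we prove an $\Omega(n\log n)$ randomized communication bound for the meet problem (Theorem~\ref{thm:meet}). We hide a small set of elements that may collide. After a short protocol and some pinning, the labels of these elements are still spread out and are nearly pairwise independent. Cauchy--Schwarz then shows that accepting transcripts contain too many collisions.

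\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:char} and~\ref{sec:size} treat the characteristic and the size, and can be read independently. Section~\ref{sec:graph} gives consequences for graphs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The input is promised to lie in $\{0,1\}^{n\times n}$. Algorithms are randomized and adaptive, and err with probability at most $1/3$. Throughout, $p$ is prime and $q=p^k\le n^c$ for a fixed $c\ge1$. Hidden constants depend only on $c$, and $\widetilde\Theta$ hides powers of $\log n$. Over $\R$, query coefficients are integers of magnitude at most $n^c$. Some such bound is needed, since one query with unbounded coefficients reveals the whole matrix.

A \emph{linear query} returns $\sum_{i,j}A_{ij}M_{ij}$ for a chosen matrix $\A$. Logarithms are in base two. We write $\TV$ for total variation distance, $H$ for entropy, and $I$ for mutual information.

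\begin{lemma}\label{lem:ext}
One linear query over $\F_q$ can be simulated by $k$ linear queries over $\F_p$. Any $k$ non-adaptive $\uMv$ queries over $\F_p$ that share $\bv$ can be simulated by one $\uMv$ query over $\F_q$.
\end{lemma}
\begin{proof}
Fix a basis $\alpha_1,\dots,\alpha_k$ of $\F_q$ over $\F_p$. For the first claim, expand the coefficients in this basis. For the second, query $\bu=\sum_r\alpha_r\bu_r$ and expand the answer.
\end{proof}

\section{Problems Governed by the Characteristic}\label{sec:char}

\subsection{Lower Bounds for Queries Modulo a Prime}

We first show that conditioning on a low-degree event biases the bits of a random string very little in total.

\begin{lemma}\label{lem:bias}
Let $f$ be a polynomial of degree at most $d$ over a field. Suppose $S=\{z\in\{0,1\}^N: f(z)\ne0\}$ is non-empty, and let $z$ be uniform in $S$. Then $\sum_{i=1}^N|\E(-1)^{z_i}|\le d$.
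\end{lemma}
\begin{proof}
Assume $d<N$. Replacing some $z_i$ by $1-z_i$, we may assume that all the expectations are non-negative. Their sum is $N-2\E|z|$, where $|z|$ is the Hamming weight.

Let $V_r$ be the space of functions on $S$ given by polynomials of degree at most $r$. Such polynomials interpolate any function on the strings of weight at most $r$, so $\dim V_r\ge|S|\Pr[|z|\le r]$. The bilinear form
\[
(g,h)\mapsto\sum_{z\in S}(-1)^{|z|}f(z)g(z)h(z)
\]
is non-degenerate on the functions on $S$. Let $0\le r<N-d$, $g\in V_r$, and $h\in V_{N-d-1-r}$. The sum may be extended to the whole cube, where it vanishes because every monomial of $fgh$ misses a variable. Hence $\dim V_r+\dim V_{N-d-1-r}\le|S|$, which gives
\[
\Pr[|z|>r]+\Pr[|z|>N-d-1-r]\ge1.
\]
Summing over $0\le r<N-d$ yields $2\E|z|\ge N-d$.
\end{proof}

The next lemma says that if each of $p$ changes to the input looks like background noise, then their sum is hard to detect.

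\begin{lemma}\label{lem:shift}
Let $\B,\D_1,\dots,\D_p,\X_1,\dots,\X_m,\Y_1,\dots,\Y_m$ be jointly distributed matrices over $\F_p$. Suppose that for each $j$, the law of $(\B,\D_j,\X_1,\dots,\X_m,\Y_1,\dots,\Y_m)$ is invariant under permutations of its last $2m+1$ entries. For independent uniform bits $z_i,z_i'$, put
\[
\M=\B+\sum_{i=1}^m z_i\X_i+\sum_{i=1}^m z_i'\Y_i
\qquad\text{and}\qquad
\D=\sum_{j=1}^p\D_j .
\]
An algorithm that accepts $\M$ with probability at least $2/3$, and $\M+\D$ with probability at most $1/3$, makes at least $(m+1)/(24p^2)$ linear queries over $\F_p$.
\end{lemma}
\begin{proof}
Fix the coins of an algorithm with $d$ queries. Regard it as a complete $p$-ary tree of depth $d$, so that it is defined on all matrices over $\F_p$. Each leaf $\ell$ has a linear map $W_\ell$ into $\F_p^d$ and a vector $w_\ell$, such that $\A$ reaches $\ell$ exactly when $W_\ell(\A)=w_\ell$.

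Fix also the matrices in the statement, so that only the bits are random. Set $\X=\B+\sum_iz_i\X_i$ and $\Y=\sum_iz'_i\Y_i$. For fixed matrices $\bC,\bC'$, let $\ell$ be the leaf reached by $(\X+\bC)+(\Y+\bC')$. We call $(\ell,W_\ell(\X+\bC))$ the \emph{view}, and denote its law by $\mu_{\bC,\bC'}$. With $\alpha_\ell(s)=\Pr[W_\ell(\X)=s]$ and $\beta_\ell(s)=\Pr[W_\ell(\Y)=w_\ell-s]$, we have
\begin{equation}\label{eq:prod}
\mu_{\bC,\bC'}(\ell,s)=\alpha_\ell\big(s-W_\ell(\bC)\big)\,\beta_\ell\big(s+W_\ell(\bC')\big).
\end{equation}
Expectations below are over the coins and the matrices that we fixed.

\medskip\noindent{\bf One change.}
Put $\X_0=\D_j$ and add $z_0\X_0$ to $\X$, where $z_0$ is a new uniform bit. Given the view, $(z_0,\dots,z_m)$ is uniform on the binary solutions of $d$ affine equations $g_1=\dots=g_d=0$. This set is the support of $\prod_r(1-g_r^{p-1})$, which has degree at most $d(p-1)$.

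Let $\tau_i$ be the total variation distance between the laws of the view given $z_i=0$ and given $z_i=1$. It equals the average, over the view, of the absolute conditional mean of $(-1)^{z_i}$. So Lemma~\ref{lem:bias} gives $\sum_{i=0}^m\tau_i\le d(p-1)$. All the $\E\tau_i$ are equal by the symmetry assumption. Thus
\[
\E\,\TV(\mu_{0,0},\mu_{\D_j,0})=\E\tau_0\le\frac{dp}{m+1}.
\]
The same argument applied to $\Y$ gives the same bound for $\E\,\TV(\mu_{0,0},\mu_{0,\D_j})$.

\medskip\noindent{\bf Adding the changes.}
By~\eqref{eq:prod}, replacing $(\bC,\bC')$ by $(\bC+\A,\bC'-\A)$ only relabels the views, via $(\ell,s)\mapsto(\ell,s+W_\ell(\A))$. Doing this to two laws preserves their distance. Taking $\A=-\D_j$ gives $\TV(\mu_{\D_j,0},\mu_{\D_j,-\D_j})=\TV(\mu_{0,\D_j},\mu_{0,0})$. Taking $\A$ to be each partial sum of the $\D_j$ and using the triangle inequality, we obtain
\[
\E\,\TV(\mu_{0,0},\mu_{\D,-\D})\le\sum_{j=1}^p\E\,\TV(\mu_{0,0},\mu_{\D_j,-\D_j})\le\frac{2dp^2}{m+1}.
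\]

\medskip\noindent{\bf Cut and paste.}
Equation~\eqref{eq:prod} shows that $\mu_{0,0}\,\mu_{\D,-\D}=\mu_{\D,0}\,\mu_{0,-\D}$ pointwise. Let $\mathcal A$ be the set of views with an accepting leaf. By Cauchy--Schwarz,
\[
\mu_{0,0}(\mathcal A)-\TV(\mu_{0,0},\mu_{\D,-\D})
\le\sum_{\mathcal A}\min(\mu_{0,0},\mu_{\D,-\D})
\le\sum_{\mathcal A}\sqrt{\mu_{\D,0}\,\mu_{0,-\D}}
\le\sqrt{\mu_{\D,0}(\mathcal A)}.
\]
Taking expectations gives $2dp^2/(m+1)\ge2/3-\sqrt{1/3}>1/12$.
\end{proof}

\subsection{Permutation Matrix}

\begin{theorem}\label{thm:perm}
Deciding whether $\M\in\{0,1\}^{n\times n}$ is a permutation matrix takes $\Theta(1+n/(kp^2))$ queries over $\F_q$. In particular, $O(1)$ queries over $\F_p$ suffice if and only if $p=\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
One query is always needed, so assume $n\ge8p^2$ and let $m=\lfloor n/8\rfloor$. Let $\B$ be the identity, and let $\boldsymbol\Delta_{ij}$ be the matrix of the transposition $(i\,j)$ minus the identity. Choose a uniformly random sequence of $4m+p+1$ distinct indices. Pair up the first $4m$, and let $\X_1,\dots,\X_m,\Y_1,\dots,\Y_m$ be the matrices $\boldsymbol\Delta$ of these pairs. Call the remaining indices $i_0,\dots,i_p$, and put $\D_j=\boldsymbol\Delta_{i_0i_j}$.

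For each $j$, the $2m+1$ pairs involved form a uniformly random sequence of disjoint pairs, as Lemma~\ref{lem:shift} requires. The matrix $\M$ of that lemma is always a permutation matrix. In $\M+\D$, the entry $(i_0,i_0)$ is $1-p=1$ in $\F_p$. For $j\ge1$, the entries $(i_0,i_j)$ and $(i_j,i_0)$ become $1$, and $(i_j,i_j)$ becomes $0$. Thus $\M+\D$ is binary and has a row with $p+1$ ones. Lemmas~\ref{lem:shift} and~\ref{lem:ext} show that at least $n/(192kp^2)$ queries are needed.
\end{proof}

\begin{proof}[Proof of the upper bound]
We describe queries over $\F_p$ and pack them using Lemma~\ref{lem:ext}. First test the equations $\M\one=\one$ and $\one^{\T}\M=\one^{\T}$ against a constant number of uniformly random vectors. We may now assume that both hold. Then no row or column is zero, so if $\M$ is not a permutation matrix, some row has $w\ge p+1$ ones. It suffices to give a test whose rejection probabilities in the two cases are separated by a constant, since we can repeat it.

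\medskip\noindent{\bf The case $p<100$.}
Assign each column independently and uniformly to a first set, a second set, or neither. Let $\bv,\bv'$ be the indicators of the two sets. Read $\M\bv$ and $\M\bv'$ with $2\lceil n/k\rceil$ queries, and reject if some coordinate is non-zero in both. A permutation matrix is never rejected.

Suppose a row has ones in columns $j$ and $j'$, and fix the assignment of the other columns. Either putting $j$ in the first set or putting it in neither makes the first sum non-zero. The same holds for $j'$ and the second set. So we reject with probability at least $1/9$.

\medskip\noindent{\bf The case $p\ge100$.}
Write $\|a\|$ for the distance from $a$ to the nearest multiple of $p$. Call a residue $a$ \emph{large} if $\|2a\|\ge p/4$. At least $p/2-1$ residues are large.

Choose $\theta$ uniformly in $[0,1]$, and let $\bv$ have independent Bernoulli$(\theta)$ entries. If $\M$ is a permutation matrix, then $\M\bv$ is binary. For a row with $w>p$ ones, the integer inner product with $\bv$ is uniform on $\{0,\dots,w\}$, because $\int_0^1\binom wa\theta^a(1-\theta)^{w-a}\,d\theta=1/(w+1)$. Each residue then has probability at least $1/(2p)$. Hence $\M\bv$ has a large entry with probability at least $1/5$.

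Split the rows into $b=\lceil n/g\rceil$ blocks of size at most $g=\lfloor p^2/3000\rfloor$. A \emph{probe} of a block consists of four queries $\bu^{\T}\M\bv$, where each $\bu$ has independent random signs on the block and is zero elsewhere. The probe \emph{fires} if some answer $a$ has $\|a\|\ge p/8$. If $\M\bv$ is binary, then Chebyshev's inequality bounds the probability of firing by $256g/p^2<1/10$. If the block contains a large entry, then at least one of the two signs of that entry gives $\|a\|\ge p/8$. The probe then fires with probability at least $15/16$.

In round $r=1,\dots,R$, where $R=\lfloor\log b\rfloor+1$, probe each surviving block $O(r)$ times, and keep it if most probes fire. Choose the constant so that the error probability in each of the two situations above is at most $4^{-r}/100$. Reject as soon as more than $b/2^r$ blocks survive round $r$. By Markov's inequality, a permutation matrix is rejected with probability at most $\sum_r2^{-r}/100\le1/100$. A block with a large entry passes every round with probability at least $0.99$, and this forces rejection since $b/2^R<1$.

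The number of queries over $\F_p$ is $\sum_rO(rb/2^r)=O(b)$. All of them share $\bv$, so packing each round gives $O(\min\{b,\,b/k+R\})$ queries over $\F_q$. If $p>n^{1/4}$, then $k\le4c$. Otherwise $b\ge\sqrt n$ and $k\le c\log n$, so $R=O(b/k)$. In both cases the cost is $O(b/k)=O(1+n/(kp^2))$.
\end{proof}

\subsection{Majority}

Column-wise majority asks which columns of $\M$ contain at least $n/2$ ones. Up to logarithmic factors, it has the same threshold.

\begin{theorem}\label{thm:maj}
Over $\F_q$, column-wise majority requires $\Omega(n/\log q+n^2/(kp^2))$ queries, and $O((n+n^2/p^2)\log^2n)$ queries suffice.
\end{theorem}
\begin{proof}
There are $2^n$ possible outputs, which gives the first term of the lower bound. For the second, assume that $n$ is large and $p\le n/4$. Let $\B$ have ones in its top $\lceil n/2\rceil-1$ rows and zeros below. A \emph{move} subtracts $1$ from a top entry, its source, and adds $1$ to a lower entry of the same column, its target.

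In each column, choose $\lfloor n/5\rfloor$ moves with disjoint supports uniformly at random. Draw $\D_1,\X_1,\dots,\X_m,\Y_1,\dots,\Y_m$ from all these moves without replacement, with $m=\Theta(n^2)$ as large as possible. Give $\D_2,\dots,\D_p$ the same source as $\D_1$, and uniformly random distinct targets that no chosen move uses. Exchanging the targets of $\D_1$ and $\D_j$ preserves the law, so Lemma~\ref{lem:shift} applies. No column of $\M$ has a majority. Modulo $p$, the matrix $\M+\D$ is binary and one of its columns has gained $p$ ones. The bound follows from Lemmas~\ref{lem:shift} and~\ref{lem:ext}.

For the upper bound, cut each column into blocks of size at most $g=\max\{1,\lfloor p^2/(100\log n)\rfloor\}$. If $g=1$, read every entry. Otherwise start from a block $S_0$, and form $S_{r+1}$ by keeping each element of $S_r$ with probability $1/2$. After $\lceil4\log n\rceil$ steps, all these sets are empty with high probability. Let $s_r$ be the number of ones in $S_r$. Hoeffding's inequality gives $|s_r-2s_{r+1}|<p/2$ except with probability $2e^{-p^2/(8g)}\le n^{-10}$. One query gives $s_r\bmod p$, so we can recover every $s_r$ exactly by working back from the empty set.
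\end{proof}

\section{Problems Governed by the Field Size}\label{sec:size}

\subsection{The Meet of Two Partitions}

In the problem \Meet, Alice and Bob each hold a partition of $[n]$. Two distinct elements \emph{collide} if they share a class in both partitions. The players must accept exactly when there is no collision. Alice can send her partition with $O(n\log n)$ bits. If the classes have bounded size, the sparse disjointness protocol of~\cite{HW}, applied to pairs of elements, uses only $O(n)$ bits. In general there is no such saving.

\begin{theorem}\label{thm:meet}
Every public-coin protocol for \Meet\ with error at most $1/3$ uses $\Omega(n\log n)$ bits.
\end{theorem}

We set up the proof and then give two lemmas. Let $t\to\infty$ be an integer, and put
\[
m=t^3,\qquad L=t^7,\qquad K=L^7,\qquad G=L^{15},\qquad n=GK=L^{22},\qquad\gamma=1/1000.
\]
Other values of $n$ are handled by adding singleton classes. Suppose for contradiction that a protocol uses at most $\gamma n\log L$ bits, including its output. Let $\Pi$ denote its public coins and messages.

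\medskip\noindent{\bf Two input distributions.}
A \emph{label} is a pair in $[G]\times[L]$, consisting of a \emph{group} and an \emph{index}. A \emph{configuration} $\omega=(x,y)$ gives each element $i$ a label $x_i=(a_i,\xi_i)$ for Alice and a label $y_i=(b_i,\eta_i)$ for Bob. Each player's input is the partition of $[n]$ into classes of equal labels. The players do not see the labels themselves.

The \emph{cell} of $i$ is $(a_i,b_i)$. Let $\Omega_0$ be the set of configurations in which all $n$ cells are distinct. For a sequence $J=(j_1,\dots,j_m)$ of distinct elements, let $\Omega_J$ be the set of configurations in which two distinct elements share a cell if and only if both are in $J$. In the \emph{null experiment}, $\omega$ is uniform in $\Omega_0$. In the \emph{planted experiment}, $J$ is uniform and $\omega$ is uniform in $\Omega_J$. In both, the index vectors $\xi$ and $\eta$ are uniform in $[L]^n$, independent of each other and of the remaining choices.

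\medskip\noindent{\bf Posteriors.}
Independently, choose $\theta$ uniformly in $[0,\gamma]$, and put each element into a set $U$ independently with probability $\theta$. The analysis will reveal, or \emph{pin}, the indices of the elements in $U$.

The inputs consistent with $\Pi$ form a rectangle. Let $\rho$ be the uniform distribution on those $\xi'\in[L]^n$ such that $\xi'_U=\xi_U$ and the partition induced by $(a,\xi')$ lies on Alice's side of this rectangle. Note that $\rho$ is the same function of $(\Pi,U,x)$ in both experiments. Let $f_i$ be its $i$th marginal and $\rho_{ij}$ its marginal on the pair $(i,j)$. Define the \emph{heavy mass} of $i$ as
\[
h_i=\sum_{v:\,f_i(v)>t/L}f_i(v).
\]
Call an ordered pair $i\ne j$ \emph{correlated} if $\TV(\rho_{ij},f_i\otimes f_j)>L^{-3}$. Define $\rho',f_i',h_i'$ and correlated pairs for Bob in the same way.

\begin{lemma}\label{lem:null}
In the null experiment, $\E\sum_ih_i\le(14\gamma+o(1))n$, and the expected number of pairs correlated for Alice is at most $nL^6\log L/\gamma$.
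\end{lemma}
\begin{proof}
The law of $\xi$ given $(\Pi,U,a,b,\xi_U)$ is $\rho$. The messages reveal at most $\gamma n\log L$ bits about $\xi$, and on average so does $\xi_U$. By subadditivity of entropy,
\[
\E\sum_i\big(\log L-H(f_i)\big)\le2\gamma n\log L=14\gamma n\log t .
\]
Also $\log L-H(f_i)=\sum_vf_i(v)\log(Lf_i(v))\ge h_i\log t-1$, since every term is at least $-1/L$. This proves the first claim.

The second claim is the pinning argument of~\cite{Mon,RT}. Condition on $(\Pi,a,b)$, and let $\phi_i(\theta)=\E_U H(\xi_i\mid\xi_U)$, where $U$ is sampled at rate $\theta$. Differentiating in the inclusion probability of each element gives
\[
-\phi_i'(\theta)=\sum_j\E_U\big[H(\xi_i\mid\xi_{U\setminus\{j\}})-H(\xi_i\mid\xi_{U\cup\{j\}})\big]\ge\sum_{j\ne i}\E_U\,I(\xi_i;\xi_j\mid\xi_U).
\]
Since $0\le\phi_i\le\log L$, the average of the right side over $\theta\in[0,\gamma]$ is at most $\log L/\gamma$. By Pinsker's inequality, a correlated pair has mutual information at least $L^{-6}$ under $\rho$. Summing over $i$ finishes the proof.
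\end{proof}

We next transfer these averages to the set $J$. The idea is to relabel Bob's classes so that a planted configuration becomes a null one. This changes neither the transcript nor Alice's posterior, and afterwards $J$ looks like a random subset of one of Alice's groups.

\begin{lemma}\label{lem:hide}
In the planted experiment, $\E h_{j_r}\le42\gamma+o(1)$ for each $r\in[m]$, and with probability $1-o(1)$ no pair in $J$ is correlated for Alice. The same holds for Bob.
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat Alice. Choose labels $\lambda_2,\dots,\lambda_m$ independently and uniformly. Let $\beta_r$ be the group of $\lambda_r$, and let $\beta_1=b_{j_1}$. Say that two of Bob's groups are \emph{linked} if they are equal, or if one of Alice's groups contains an element from each. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] every group of either player has at most $(1+1/m)K$ elements,
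\item[(ii)] the labels $y_{j_1},\dots,y_{j_m}$ are distinct, and
\item[(iii)] no two of $\beta_1,\dots,\beta_m$ are linked.
\end{enumerate}
The occupied cells form a uniformly random subset of $[G]^2$ of size $n-m+1$. So the Chernoff bound for sampling without replacement shows that (i) fails with probability at most $2G\exp(-\Omega(K/m^2))$. Condition (ii) fails with probability at most $m^2/L=1/t$. Under (i), each group is linked to at most $4K^2+1$ groups, so (iii) fails with probability at most $m^2(4K^2+1)/G=O(1/t)$. Hence $\Pr[\mathcal G]=1-o(1)$.

On $\mathcal G$, obtain $\omega^*=(x,y^*)$ by exchanging Bob's labels $y_{j_r}$ and $\lambda_r$ wherever they occur, for $r=2,\dots,m$. These exchanges involve distinct labels and leave $y_{j_1}$ alone. They preserve $x$ and both partitions. Therefore, with the same coins and the same $U$, they preserve $\Pi$ and $\rho$.

We claim that $\omega^*\in\Omega_0$. Only elements of the groups $\beta_1,\dots,\beta_m$ can move, and they stay within these groups. Suppose two elements of these groups lie in the same group of Alice. By (iii) they shared a cell in $\omega$, so both are in $J$. But $j_r$ now lies in $\beta_r$, and these groups are distinct. This proves the claim.

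Given $(\omega^*,J)$, we know that $\lambda_r=y^*_{j_r}$. To recover $\omega$ it is enough to specify $y_{j_2},\dots,y_{j_m}$, which all lie in the group of $y^*_{j_1}$. There are at most $L^{m-1}$ choices. Write $(N)_s=N(N-1)\cdots(N-s+1)$. Since $|\Omega_0|/|\Omega_J|=(G^2)_n/(G^2)_{n-m+1}\le G^{2(m-1)}$, for every $\omega_0$ and $J_0$ we have
\begin{equation}\label{eq:dom}
\Pr[\mathcal G,\ \omega^*=\omega_0,\ J=J_0]\le\frac{L^{m-1}}{(n)_m\,|\Omega_{J_0}|\,(GL)^{m-1}}\le\frac{G^{m-1}}{(n)_m\,|\Omega_0|}.
\end{equation}

The left side vanishes unless $J_0$ lies within one of Alice's groups in $\omega_0$, and that group has size at most $(1+1/m)K$. For a given $\omega_0$, at most $eK^{m-1}$ such sequences have one prescribed entry, and at most $eK^{m-2}$ have two prescribed entries. Also $GK=n$ and $(n)_m=(1-o(1))n^m$. Write $\E_0$ for expectation in the null experiment. Summing~\eqref{eq:dom}, we obtain for $r\ne s$ and large $t$ that
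\[
\E[\one_{\mathcal G}\,h_{j_r}]\le\frac3n\,\E_0\sum_ih_i,
\qquad
\Pr[\mathcal G,\ (j_r,j_s)\text{ is correlated}]\le\frac{3}{nK}\,\E_0[\#\text{correlated pairs}].
\]
Now apply Lemma~\ref{lem:null}. The first claim follows because $h_{j_r}\le1$. For the second, a union bound over the pairs gives $o(1)+3m^2L^6\log L/(\gamma K)=o(1)+O(\log t/t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meet}]
Work in the planted experiment. Let $C$ be the number of ordered colliding pairs, all of which lie in $J$, and let $\mathcal A$ be the event that the protocol accepts. We have $\E C\le m^2/L^2=o(1)$. Correctness of the protocol on each input implies that
\begin{equation}\label{eq:correct}
\Pr[\mathcal A]\ge\frac23-o(1)
\qquad\text{and}\qquad
\E[C\,\one_{\mathcal A}]\le\frac13\cdot\frac{m^2}{L^2}.
\end{equation}

Condition on $Z=(J,\Pi,U,a,b,\xi_U,\eta_U)$, which determines $\mathcal A$. By the rectangle property, $\xi$ and $\eta$ are now independent with laws $\rho$ and $\rho'$. Let $\tilde f_i$ and $\tilde f_i'$ be $f_i$ and $f'_i$ with all values above $t/L$ replaced by zero, and put $F_i=\tilde f_i\otimes\tilde f_i'\in\R^{L^2}$. Then $\|F_i\|_2^2\le t^2/L^2$, and the entries of $\sum_{i\in J}F_i$ add up to $mw$, where
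\[
w=\frac1m\sum_{i\in J}(1-h_i)(1-h_i').
\]

Suppose that no pair in $J$ is correlated for either player. For distinct $i,j\in J$ we have $\Pr[\xi_i=\xi_j\mid Z]\ge\langle\tilde f_i,\tilde f_j\rangle-L^{-3}$, and similarly for $\eta$. So $i$ and $j$ collide with conditional probability at least $\langle F_i,F_j\rangle-2L^{-3}$. By Cauchy--Schwarz,
\[
\E[C\mid Z]\ge\Big\|\sum_{i\in J}F_i\Big\|_2^2-\frac{mt^2}{L^2}-\frac{2m^2}{L^3}\ge\frac{m^2}{L^2}\Big(w^2-\frac1t-\frac2L\Big).
\]
By Lemma~\ref{lem:hide}, our supposition holds with probability $1-o(1)$, and $\E[1-w^2]\le2\,\E[1-w]\le168\gamma+o(1)$. Therefore
\[
\E[C\,\one_{\mathcal A}]\ge\frac{m^2}{L^2}\Big(\frac23-168\gamma-o(1)\Big).
\]
Since $2/3-168\gamma>0.49$, this contradicts~\eqref{eq:correct}. Hence the protocol uses more than $\gamma n\log L=\Omega(n\log n)$ bits.
\end{proof}

\subsection{Identical Columns}

\begin{theorem}\label{thm:ident}
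Deciding whether $\M\in\{0,1\}^{n\times n}$ has two identical columns takes $\Theta(n\log n/\log q)$ queries over $\F_q$, and $\Theta(n)$ queries over $\R$.
\end{theorem}
\begin{proof}
The upper bound is the fingerprinting algorithm of~\cite{RWZ}. We can read $\bu^{\T}\M$ with $n$ queries, and a uniform $\bu\in\F_q^n$ gives two distinct columns the same value with probability $1/q$. So $\lceil\log(2n^2)/\log q\rceil$ vectors suffice. Over $\R$, use three uniform vectors from $[n]^n$.

For the lower bound, we reduce from \Meet. Each player numbers their classes. Column $i$ of $\M$ holds Alice's class number of $i$ in binary, followed by Bob's, and then zeros. Identical columns correspond exactly to collisions. The players answer a linear query by exchanging their two contributions to it. This takes $O(\log q)$ bits over $\F_q$ and $O(\log n)$ bits over $\R$, so Theorem~\ref{thm:meet} gives both bounds.
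\end{proof}

\section{Graph Problems}\label{sec:graph}

Now let $\M$ be the adjacency matrix of a simple graph on $n$ vertices. Two vertices are \emph{twins} if they have the same set of neighbors.

\begin{proposition}
Over $\F_q$, deciding whether the graph is a perfect matching takes $\Theta(1+n/(kp^2))$ queries for even $n$. Deciding whether it has twins takes $\Theta(n\log n/\log q)$ queries.
\end{proposition}
\begin{proof}
The upper bounds are Theorems~\ref{thm:perm} and~\ref{thm:ident}. For the first lower bound, view a binary matrix of order $n/2$ as a bipartite graph, and recall that the bound of Theorem~\ref{thm:perm} holds for linear queries.

For the second, take an instance of \Meet\ on $\lfloor n/3\rfloor$ elements. Give each element a vertex, and make the other vertices a clique. The players represent their classes by vertices in two fixed disjoint parts of the clique, and each element is joined to its two classes. For large $n$, a clique vertex has no twin. Two element vertices are twins exactly when the elements collide.
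\end{proof}

\section{Conclusion}\label{sec:concl}

We separated two ways in which the field affects $\uMv$ queries. For identical columns, only the number of bits in an answer matters, and fingerprinting is optimal. For permutation matrices and majority, the cost falls quadratically with the characteristic until it reaches about $\sqrt n$, and a field extension saves at most a factor of its degree.

Some questions remain. The bounds for majority still differ by logarithmic factors. Our permutation test uses up to logarithmically many rounds, and we do not know whether the same number of queries suffices non-adaptively. Finally, Theorem~\ref{thm:meet} uses classes of polynomial size. It would be interesting to determine whether \Meet\ with classes of size at most $s$ requires $\Omega(n\log s)$ bits for all $2\le s\le n$.

\end{document}
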